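# Free Energy Growth in Robust MPPI: A Bound for Every Sample Size, Sharp at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Model Predictive Path Integral Control (RMPPI) was introduced with a bound on the growth of the free energy. We show that this bound is false in general, because it omits the cost of the tracking feedback, and we replace it. We assume Lipschitz costs that are bounded below and an exponentially tracking controller of bounded gain. Our growth bound holds with high probability for every number of samples and every importance sampler with a positive density. It needs no assumption on the Monte Carlo error, and it applies whenever a nominal state passes the threshold test. A companion bound controls the true free energy at all steps after the first passed test, in terms of the distance between the real and nominal states. The feedback enters through a water-filling formula, and the resulting comparison of real and nominal free energies is optimal in the low-temperature limit. If the mean-square step of the dynamics is bounded on sublevel sets of the running cost, the coefficients are uniform in the horizon, and the threshold enters only through its excess over the least free energy.

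## I. Introduction

A vehicle driven near its limits by a sampling-based controller needs some indication of how much harm the next disturbance can do. In Model Predictive Path Integral control (MPPI) [3], the natural measure is the free energy. Gandhi, Vlahov, Gibson, Williams and Theodorou [1] built RMPPI around this quantity. Their controller keeps a nominal state whose estimated free energy is below a threshold $\alpha$, and it steers each rollout of the real system toward a nominal rollout. Their main result [1, Lemma 3] states that the estimate for the real system grows in one step by at most

$$\big(\alpha-\mathcal F_{MC}(\mathbf x_0^*)\big)+2E_M^V+L\,D_{\mathbf F},\qquad L=L_\phi\gamma^T+L_q\frac{1-\gamma^T}{1-\gamma}.\tag{1}$$

Here $T$ is the horizon, $\gamma$ is the tracking rate, and $L_q,L_\phi$ are the Lipschitz constants of the costs. The term $D_{\mathbf F}$ serves as a bound on the distance between the real and nominal states. The term $E_M^V$ is an assumed deterministic bound on the sampling error.

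There are two difficulties with (1). No value of $E_M^V$ is derived, and accurate importance sampling can require exponentially many samples [8]. In addition, the proof treats the likelihood ratio of the real rollout as if it were that of the nominal rollout. We resolve both difficulties, with the following contributions.

**1.)** For Lipschitz costs bounded below and exponential tracking with gain at most $\kappa$, we prove a growth bound with no term $E_M^V$ (Theorems 1 and 2). With $R+1$ candidate nominal states, state distance $d$ and confidence $1-\delta$, sampling adds at most
$$\kappa d\sqrt{\frac{2\lambda}{1-\gamma^2}\log\frac{R+1}{\delta}}$$
to our explicit bound, where $\lambda$ is the temperature. This holds even for a single sample.

**2.)** Under a local bound on the step size, we show that the coefficients can be chosen independently of the horizon (Theorem 3). No convexity, terminal Lyapunov condition or full actuation is needed.

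**3.)** We refute (1) on a scalar linear system (Proposition 1). We also show that both parts of Theorem 1 are attained as $\lambda\to0$ with the control cost held fixed (Theorem 4). In particular the gain bound, which is absent from [1], cannot be dropped.

Section II discusses earlier work, and Section III fixes the setting. Section IV proves the upper bounds. Section V gives the counterexample and the matching lower bounds.

## II. Related Works

The closest result after [1] is [2, Lemma 1], which replaces exponential tracking by an invariant tube. It keeps the assumed error $E_M^V$ and reuses the step of [1] that fails. Finite-sample analyses of MPPI bound the error of the computed update [4]–[6] and derive closed-loop recurrence or stability [5], [7]. These guarantees require enough samples. For example, the error bound in [5] contains the $\chi^2$ divergence between the optimal and sampling distributions. We instead compare two estimates computed from the same noise, and neither has to be accurate.

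Coupling two trajectories by feedback and paying for it with a change of measure is the standard route to Harnack inequalities [9], including asymptotic [10] and discrete-time [11] versions. The case $c=0$ of Theorem 1(a) is an inequality of this kind. It depends on the total free energy, which typically grows with the horizon. Horizon-uniform gradient bounds are known for controlled diffusions with nondegenerate noise [12]. In our setting the noise enters only through the input.

Several other ideas in the proofs are borrowed. Conditioning on a bad event and bounding an entropy is Marton's argument [13]. The link between importance-weighted estimates and resampled laws appears in [14], and the use of Markov's inequality for log-normalizers appears in [15]. Water-filling under cumulative constraints is used in energy-harvesting communication [16]. Lengthening a trajectory at a well-chosen time is a turnpike argument, as in [17].

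## III. Mathematical Background

The plant is $\mathbf x_{j+1}=f(\mathbf x_j,\mathbf u_j)+\mathbf w_j$ with $\|\mathbf w_j\|\le D$. Rollouts use the undisturbed model $x_{t+1}=f(x_t,v_t)$. All maps are Borel measurable. Let $\mathbb P$, with density $p$, be the law of independent inputs $v_t\sim\mathcal N(0,\Sigma)$. For a horizon $m$, inputs $V=(v_0,\dots,v_{m-1})$ and $x_0=x$, set

$$S_m(V,x)=\phi(x_m)+\sum_{t<m}q(x_t),\qquad \mathcal F_m(x)=-\lambda\log\mathbb E_{\mathbb P}\,e^{-S_m(V,x)/\lambda}.$$

We write $S=S_T$ and $\mathcal F=\mathcal F_T$. Inputs are measured in the norm of the control cost:
$$\langle u,v\rangle=\lambda u^{\mathrm T}\Sigma^{-1}v,\qquad |u|^2=\langle u,u\rangle,\qquad |V|^2=\sum_t|v_t|^2.$$
Thus $p(V)\propto e^{-|V|^2/(2\lambda)}$.

We use the chain rule for relative entropy and the variational formula [18]

$$\mathcal F_m(x)=\min_{\mathbb M}\big\{\mathbb E_{\mathbb M}S_m(V,x)+\lambda\,\mathrm{KL}(\mathbb M\,\|\,\mathbb P)\big\}.\tag{2}$$

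The minimum is attained by the Gibbs law, whose density is proportional to $e^{-S_m/\lambda}p$.

**Assumptions:** The following hold throughout.

- **(A1)** The running cost satisfies $q\ge0$, the terminal cost $\phi$ is bounded below, and they are Lipschitz with constants $L_q$ and $L_\phi$.
- **(A2)** There are a feedback $k$ and constants $\gamma\in(0,1)$, $\kappa\ge0$ such that, for all $x,y,v$,
$$\|f(x,v+k(x,y))-f(y,v)\|\le\gamma\|x-y\|,\qquad |k(x,y)|\le\kappa\|x-y\|.$$

A running cost that is bounded below can be shifted to satisfy $q\ge0$. The first inequality in (A2) is the tracking assumption as used in the proof in [1].

**Augmented Importance Sampling:** Fix a real state $x$ and a nominal state $x^*$, and let $d=\|x-x^*\|$. The nominal rollout uses inputs $V$. The real rollout uses inputs $\Theta V$, where $(\Theta V)_t=v_t+k_t$ and $k_t=k(x_t,x_t^*)$. By (A1) and (A2),

$$\|x_t-x_t^*\|\le\gamma^td,\qquad |k_t|\le\kappa\gamma^td,\qquad |S(\Theta V,x)-S(V,x^*)|\le Ld.\tag{3}$$

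Since $k_t$ depends only on $v_{<t}=(v_0,\dots,v_{t-1})$, the map $\Theta$ preserves Lebesgue measure.

Let the sampler $\mathbb Q$ have a positive density $\pi$, and define the weights

$$W^*(V)=e^{-S(V,x^*)/\lambda}\frac{p(V)}{\pi(V)},\qquad W(V)=e^{-S(\Theta V,x)/\lambda}\frac{p(\Theta V)}{\pi(V)}.$$

Their means under $\mathbb Q$ are $e^{-\mathcal F(x^*)/\lambda}$ and $e^{-\mathcal F(x)/\lambda}$. For the usual Gaussian sampler, the ratio in $W$ is that of [1, Lemma 2]. The weights satisfy $W=W^*e^{-\Xi/\lambda}$, where

$$\Xi(V)=S(\Theta V,x)-S(V,x^*)+\sum_{t<T}\Big(\langle k_t,v_t\rangle+\tfrac12|k_t|^2\Big).\tag{4}$$

The sum in (4) is the term that is missing from [1].

Let $V^1,\dots,V^N$ each have law $\mathbb Q$. They need not be independent. The nominal and real estimates are

$$\hat{\mathcal F}^*=-\lambda\log\frac1N\sum_nW^*(V^n),\qquad \hat{\mathcal F}=-\lambda\log\frac1N\sum_nW(V^n).$$

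**Nominal State Selection:** At step $j\ge1$, the real state $\mathbf x_j$, the $R+1$ candidates and their samplers are fixed before new samples are drawn. A candidate *passes* if its nominal estimate is at most $\alpha$.

If some candidate passes, $\mathbf x_j^*$ is any passing candidate, and the real estimate $\hat{\mathcal F}_j$ is computed from that candidate's samples. Otherwise $\mathbf x_j^*=\mathbf x_{j-1}^*$. Common samples are also the setting of [1, Lemma 3]. Separate batches are treated after Theorem 2.

Put $d_j=\|\mathbf x_j-\mathbf x_j^*\|$. If the new nominal state is no farther from $\mathbf x_j$ than the old one, as [1] supposes, then

$$d_j\le D_{\mathbf F}+D,\qquad D_{\mathbf F}=\|f(\mathbf x_{j-1},\mathbf u_{j-1})-\mathbf x_{j-1}\|+d_{j-1}.\tag{5}$$

## IV. A Corrected Bound for Robust MPPI

We define the bound, prove two lemmas, and then combine them.

Call a pair $(b,c)$ with $c\ge0$ a *floor* if

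$$\mathcal F_{T-m}(y)\ge b-cm\qquad\text{for all }y\text{ and }0\le m\le T.\tag{6}$$

The pair $(\inf\phi,0)$ is always a floor, so (6) is not an extra assumption. Theorem 3 supplies a floor suited to long horizons.

Fix a floor. For $X\ge0$, let $\omega\ge\sqrt{2c}$ be the unique number for which

$$z_t^\circ=\max\{\sqrt{2c},\,\omega\gamma^t\}\quad\text{satisfies}\quad\tfrac12\sum_{t<T}(z_t^\circ)^2=X+cT.\tag{7}$$

Set $\Psi(X)=\sum_{t<T}\gamma^tz_t^\circ$, $g_1=\sum_{t<T}\gamma^t$ and $g_2=\sum_{t<T}\gamma^{2t}$. Our bound is

$$G(a,d)=Ld+\kappa d\,\Psi\big((a-b)_+\big)+\tfrac12\kappa^2g_2d^2.$$

It is continuous and nondecreasing in both arguments.

For an explicit form, write $(z_t^\circ)^2=2c+y_t^2$ with $y_t\ge0$, so that $\sum_t y_t^2=2X$. Then $z_t^\circ\le\sqrt{2c}+y_t$, and Cauchy–Schwarz gives

$$G(a,d)\le\big(L+\kappa g_1\sqrt{2c}\big)d+\kappa d\sqrt{2g_2(a-b)_+}+\tfrac12\kappa^2g_2d^2.\tag{8}$$

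Equality holds when $c=0$.

**The Price of Feedback:** The feedback acts mostly at early times. A floor limits how much control effort a good nominal plan can spend at those times. For a law $\mathbb M$ of the nominal inputs, write
$$J(\mathbb M)=\mathbb E_{\mathbb M}S(V,x^*)+\lambda\,\mathrm{KL}(\mathbb M\,\|\,\mathbb P).$$

**Lemma 1.** *If $J(\mathbb M)\le a<\infty$, then $\Xi$ is $\mathbb M$-integrable and $\mathbb E_{\mathbb M}\Xi\le G(a,d)$.*

*Proof.* All expectations are under $\mathbb M$. Finite entropy relative to a Gaussian implies finite second moments, so $\Xi$ is integrable by (3).

Let $\bar v_t=\mathbb E[v_t\mid v_{<t}]$. Since $k_t$ is a function of $v_{<t}$, we have $\mathbb E\langle k_t,v_t\rangle=\mathbb E\langle k_t,\bar v_t\rangle$. By (3) and (4),

$$\mathbb E\,\Xi\le Ld+\kappa d\sum_{t<T}\gamma^t\,\mathbb E|\bar v_t|+\tfrac12\kappa^2g_2d^2.\tag{9}$$

Put $z_t=(\mathbb E|\bar v_t|^2)^{1/2}$ and $X=a-b$. By (2) and (6), $X\ge0$. It suffices to show that $\sum_t\gamma^tz_t\le\Psi(X)$.

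Let $h_t$ be the expected relative entropy, with respect to $\mathcal N(0,\Sigma)$, of the law of $v_t$ given $v_{<t}$. The chain rule gives $\mathrm{KL}(\mathbb M\|\mathbb P)=\sum_th_t$. Among laws with a given mean, the translated Gaussian has the least relative entropy. Hence

$$\lambda h_t\ge\tfrac12z_t^2.\tag{10}$$

Apply (2) to the law of the remaining inputs given $v_{<m}$. This yields

$$\mathbb E\Big[\phi(x_T^*)+\sum_{t=m}^{T-1}q(x_t^*)\Big]+\lambda\sum_{t=m}^{T-1}h_t\ \ge\ \mathbb E\,\mathcal F_{T-m}(x_m^*)\ \ge\ b-cm.$$

Subtracting this from $J(\mathbb M)\le a$, and using $q\ge0$ and (10), gives

$$\tfrac12\sum_{t<m}z_t^2\le X+cm,\qquad1\le m\le T.\tag{11}$$

If $X=c=0$, every $z_t$ vanishes and we are done. Otherwise every $z_t^\circ$ is positive. Set $\mu_t=\gamma^t/z_t^\circ$ for $t<T$ and $\mu_T=0$. This sequence is nonincreasing. The inequality $2z^\circ(z-z^\circ)\le z^2-(z^\circ)^2$ and summation by parts give

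$$\sum_{t<T}\gamma^t(z_t-z_t^\circ)\le\sum_{m=1}^T(\mu_{m-1}-\mu_m)\cdot\tfrac12\sum_{t<m}\big(z_t^2-(z_t^\circ)^2\big).$$

The coefficient $\mu_{m-1}-\mu_m$ is nonzero only if $m=T$ or $\omega\gamma^m<\sqrt{2c}$. In either case $z_t^\circ=\sqrt{2c}$ for $m\le t<T$, so (7) gives $\frac12\sum_{t<m}(z_t^\circ)^2=X+cm$. By (11), every term on the right is nonpositive. ∎

**Resampled Rollouts:** The next lemma replaces the assumption on the sampling error. It shows that batches which pass the threshold test define a good plan on average, however poor the estimator is.

**Lemma 2.** *Let $\mathcal E$ be an event of probability $\rho>0$ on which $\hat{\mathcal F}^*\le\alpha$. Then*
$$\mathbb E\big[\hat{\mathcal F}-\hat{\mathcal F}^*\mid\mathcal E\big]\le G\big(\alpha+\lambda\log(1/\rho),\,d\big).$$

*Proof.* Let $\bar W_n=W^*(V^n)/\sum_iW^*(V^i)$, and define the probability measure

$$\mathbb M(A)=\mathbb E\Big[\sum_n\bar W_n\mathbf 1_A(V^n)\,\Big|\,\mathcal E\Big].$$

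On $\mathcal E$ we have $\sum_iW^*(V^i)\ge Ne^{-\alpha/\lambda}$. Therefore

$$\mathbb M(A)\le\frac{e^{\alpha/\lambda}}{\rho N}\sum_n\mathbb E\big[W^*(V^n)\mathbf 1_A(V^n)\big]=\frac1\rho\,\mathbb E_{\mathbb P}\big[e^{(\alpha-S(V,x^*))/\lambda}\mathbf 1_A\big].$$

It follows that, $\mathbb M$-almost surely,
$$S(V,x^*)+\lambda\log\frac{\mathrm d\mathbb M}{\mathrm d\mathbb P}\le\alpha+\lambda\log(1/\rho).$$
Integrating gives $J(\mathbb M)\le\alpha+\lambda\log(1/\rho)$.

By Jensen's inequality,

$$\hat{\mathcal F}-\hat{\mathcal F}^*=-\lambda\log\sum_n\bar W_ne^{-\Xi(V^n)/\lambda}\le\sum_n\bar W_n\,\Xi(V^n).$$

The right side has conditional mean $\mathbb E_{\mathbb M}\Xi$ given $\mathcal E$. Lemma 1 completes the proof. ∎

**Growth of the Free Energy:** We first compare the real and nominal systems at one instant.

**Theorem 1.** *Assume (A1) and (A2), fix a floor, and let $d=\|x-x^*\|$.*

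*(a) The true free energies satisfy $\mathcal F(x)-\mathcal F(x^*)\le G(\mathcal F(x^*),d)$.*

*(b) For every sampler with positive density, every $N\ge1$, every $\alpha$ and every $\delta\in(0,1)$,*
$$\Pr\Big(\hat{\mathcal F}^*\le\alpha\ \text{ and }\ \hat{\mathcal F}-\hat{\mathcal F}^*>G\big(\alpha+\lambda\log(1/\delta),\,d\big)\Big)\le\delta.$$

*Proof.* (a) Let $\mathbb M$ be the Gibbs law at $x^*$, so that $J(\mathbb M)=\mathcal F(x^*)$. Take means under $\mathbb Q$ in $W=W^*e^{-\Xi/\lambda}$ and apply Jensen's inequality:

$$\mathcal F(x)-\mathcal F(x^*)=-\lambda\log\mathbb E_{\mathbb M}e^{-\Xi/\lambda}\le\mathbb E_{\mathbb M}\Xi.\tag{12}$$

Now apply Lemma 1.

(b) Let $\mathcal E$ be the event in question. If its probability exceeded $\delta$, Lemma 2 would bound the conditional mean of $\hat{\mathcal F}-\hat{\mathcal F}^*$ by $G(\alpha+\lambda\log(1/\delta),d)$. This contradicts the definition of $\mathcal E$. ∎

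**Theorem 2.** *Assume (A1) and (A2), fix a floor, and select nominal states as in Section III. The following hold for every $N\ge1$ and $\delta\in(0,1)$.*

*(a) At each step $j$, with probability at least $1-\delta$ given the past, either no candidate passes or*
$$\hat{\mathcal F}_j-\hat{\mathcal F}_{j-1}\le\big(\alpha-\hat{\mathcal F}_{j-1}\big)+G\Big(\alpha+\lambda\log\frac{R+1}{\delta},\ d_j\Big).\tag{13}$$

*(b) Let $a_j=\alpha+\lambda\log\big((R+1)j(j+1)/\delta\big)$. With probability at least $1-\delta$,*
$$\mathcal F(\mathbf x_j)\le a_j+G(a_j,d_j)$$
*holds simultaneously at the first step where a candidate passes and at all later steps.*

*(c) At every step, $\mathcal F(\mathbf x_j)-\mathcal F(\mathbf x_{j-1})\le G\big(\mathcal F(\mathbf x_{j-1}),\|\mathbf x_j-\mathbf x_{j-1}\|\big)$.*

*Proof.* (a) Condition on the past. Apply Theorem 1(b) to each candidate with $\delta/(R+1)$ in place of $\delta$. Outside the union of the exceptional events, every passing candidate gives a real estimate of at most $\alpha$ plus the corresponding value of $G$. Subtract $\hat{\mathcal F}_{j-1}$.

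(b) By Markov's inequality for the average weight, a candidate $y$ at step $j$ with $\mathcal F(y)>a_j$ passes with conditional probability at most

$$e^{(\alpha-\mathcal F(y))/\lambda}\le\frac{\delta}{(R+1)j(j+1)}.$$

These bounds sum to $\delta$ over all candidates and steps. Outside the resulting event, $\mathbf x_j^*$ passed at some step $i\le j$, so $\mathcal F(\mathbf x_j^*)\le a_i\le a_j$. Apply Theorem 1(a).

(c) This is Theorem 1(a) with $x^*=\mathbf x_{j-1}$. ∎

Inequality (13), combined with (5), replaces (1). Its first term contains the previous real estimate, which is also the quantity subtracted in the proof in [1].

The three terms of $G$ are the state cost of the tracking error, the interaction of the feedback with the planned inputs, and the energy of the feedback. Sampling affects only the second term, and its effect vanishes with $\kappa d$. When $\kappa=0$, (4) gives $\hat{\mathcal F}_j\le\alpha+Ld_j$ whenever a candidate passes, with no sampling term at all.

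**Implementation Variants:** The proofs also cover three features of practical controllers.

*1) Tempered weights.* The algorithms in [1] raise the likelihood ratios to a power $1-\beta\in(0,1)$. If both weights are tempered in this way, the density of $\mathbb M$ in Lemma 2 is at most $\rho^{-1}e^{(\alpha-S)/\lambda}p^{1-\beta}\pi^\beta$. Hence
$$\mathbb E_{\mathbb M}S+(1-\beta)\lambda\,\mathrm{KL}(\mathbb M\|\mathbb P)+\beta\lambda\,\mathrm{KL}(\mathbb M\|\mathbb Q)\le\alpha+\lambda\log(1/\rho).$$
Drop the last entropy. Theorems 1(b) and 2(a) then hold with the norm $|\cdot|$, the gain and the floor taken at temperature $(1-\beta)\lambda$.

*2) Separate batches.* Suppose each candidate is tested on $n$ independent samples, and $\hat{\mathcal F}_j$ uses $N$ fresh independent samples from the same sampler. Parts (b) and (c) of Theorem 2 are unchanged.

For (a), fix a candidate and $\eta\in(0,1)$. The test samples carry a share of the total nominal weight whose mean is $n/(n+N)$, by symmetry. If the fresh nominal estimate exceeds the test estimate by more than $\lambda\log(1/\eta)$, this share exceeds $n/(n+\eta N)$. By Markov's inequality, that has probability at most $\eta+n/N$. So (13) holds with $\alpha+\lambda\log(1/\eta)$ in place of $\alpha$, and with failure probability at most $\delta+(R+1)(\eta+n/N)$.

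*3) Regional tracking.* Suppose (3) holds only for $V$ in a measurable set $\mathcal V$, as may happen with linearized feedback. Set $W^*=0$ outside $\mathcal V$. Then $\mathbb M$ is concentrated on $\mathcal V$, where Lemma 1 applies, and the remaining real weights can only lower $\hat{\mathcal F}$. Theorems 1(b) and 2(a) therefore still hold.

**Uniformity in the Horizon:** The free energy, and hence a useful threshold, typically grows linearly in $T$. With the floor $(\inf\phi,0)$, the bound (8) then grows like $\sqrt T$. One further condition removes this growth.

- **(A3)** For every $r$, the quantity $s(r)^2=\sup_{q(x)\le r}\mathbb E_{v\sim\mathcal N(0,\Sigma)}\|f(x,v)-x\|^2$ is finite.

This holds, for example, if $f$ is Lipschitz and $q$ has bounded sublevel sets.

**Theorem 3.** *Under (A1)–(A3), there is a constant $c$ such that $(\inf\mathcal F_T,\,c)$ is a floor for every $T$. If $q$ also has bounded sublevel sets, there is a constant $K$ such that, for all $T,x,y$,*
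$$\mathcal F_T(y)-\inf\mathcal F_T\le K(1+\|y\|)^2,\qquad|\mathcal F_T(x)-\mathcal F_T(y)|\le K(1+\|x\|+\|y\|)\|x-y\|.$$

*Proof.* After adding a constant to $\phi$, assume $\inf\phi=0$. Let $b_m=\inf\mathcal F_m$, so that $b_0=0$. For the first claim it suffices to prove $b_{m+1}\le b_m+c$ for all $m$.

*Step 1: linear growth.* Fix $y$, start at $x_0=y$, and apply $v_t=\epsilon_t+k(x_t,y)$ with independent $\epsilon_t\sim\mathcal N(0,\Sigma)$. By (A2),
$$\|x_{t+1}-y\|\le\gamma\|x_t-y\|+\|f(y,\epsilon_t)-y\|.$$
Hence $(\mathbb E\|x_t-y\|^2)^{1/2}\le s_0:=s(q(y))/(1-\gamma)$.

This input law has $\lambda\,\mathrm{KL}=\frac12\sum_t\mathbb E|k(x_t,y)|^2$. By (2),
$$\mathcal F_m(y)\le\phi(y)+L_\phi s_0+m\big(q(y)+L_qs_0+\tfrac12\kappa^2s_0^2\big).$$
So there is $C>0$ with $b_m<Cm$ for all $m\ge1$.

*Step 2: states where an extra step is cheap.* Let $\zeta_l(x)=\sum_{t<l}\gamma^t\mathbb E|\bar v_t|$, computed under the Gibbs law of horizon $l$ at $x$. Put $\bar L=L_\phi+L_q/(1-\gamma)$. Inequalities (9) and (12) at horizon $l$ give
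$$\mathcal F_l(x')\le\mathcal F_l(x)+\big(\bar L+\kappa\zeta_l(x)\big)\|x'-x\|+\frac{\kappa^2\|x'-x\|^2}{2(1-\gamma^2)}.$$
By Jensen's inequality, $\mathcal F_{l+1}(x)\le q(x)+\mathbb E\,\mathcal F_l(f(x,v))$ with $v\sim\mathcal N(0,\Sigma)$.

Define $Z=4\sqrt{2C}/(1-\gamma)$ and $A_l=\{x:q(x)\le4C,\ \zeta_l(x)\le Z\}$. On $A_l$, the last two inequalities yield
$$\mathcal F_{l+1}-\mathcal F_l\le c':=4C+(\bar L+\kappa Z)\,s(4C)+\frac{\kappa^2s(4C)^2}{2(1-\gamma^2)}.$$

*Step 3: optimal rollouts visit these states.* Let $m\ge1$ and $\mathcal F_m(y)\le Cm$. Work under the Gibbs law of horizon $m$ at $y$. By (2) and (10),
$$\sum_{t<m}\mathbb E\big[q(x_t)+\tfrac12|\bar v_t|^2\big]\le Cm.$$
Given $v_{<t}$, the remaining inputs have the Gibbs law of horizon $m-t$ at $x_t$. Therefore
$$\mathbb E\,\zeta_{m-t}(x_t)=\sum_{i<m-t}\gamma^i\,\mathbb E|\bar v_{t+i}|.$$

Averaged over $t<m$, the quantity $\mathbb Eq(x_t)$ is at most $C$. By Cauchy–Schwarz, the average of $\mathbb E\zeta_{m-t}(x_t)$ is at most $Z/4$. Markov's inequality then gives a time $t<m$ with $\Pr(x_t\in A_{m-t})\ge\frac12$.

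Conditioning on the first $t$ inputs in the definition of $\mathcal F_{m+1}(y)$ gives
$$e^{-(\mathcal F_{m+1}(y)-\mathcal F_m(y))/\lambda}=\mathbb E\,e^{-(\mathcal F_{m-t+1}(x_t)-\mathcal F_{m-t}(x_t))/\lambda}\ge\tfrac12e^{-c'/\lambda}.$$
Let $\mathcal F_m(y)$ tend to $b_m$. We obtain $b_{m+1}\le b_m+c$ with $c=c'+\lambda\log2$. The case $m=0$ follows from $b_1<C\le c$.

*Step 4: bounded sublevel sets.* Choose $y_T$ with $\mathcal F_T(y_T)\le b_T+1$. Since $\mathcal F_T(y_T)\ge q(y_T)+b_{T-1}$, we have $q(y_T)\le c+1$. So the points $y_T$ lie in a bounded set.

The coefficients in (8) are bounded in $T$. Theorem 1(a) with $x^*=y_T$ therefore gives the first inequality. Insert it into (8), apply Theorem 1(a) with $x^*=y$, and exchange $x$ and $y$ to obtain the second. ∎

With this floor, the threshold enters $G$ only through $\alpha-\inf\mathcal F_T$. When $q$ has bounded sublevel sets and $\alpha$ is a fixed margin above the free energy of a fixed reference state, the term $G$ in (13) is bounded uniformly in $T$ at each given distance.

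## V. Results

We now test the two bounds on examples that can be analyzed by hand.

**Failure of the Original Bound:**

**Proposition 1.** *Bound (1) fails for a scalar linear system satisfying (A1) and (A2). It fails even with exact free energies and with $D_{\mathbf F}+D$ in place of $D_{\mathbf F}$.*

*Proof.* Take
$$f(x,v)=2x+v,\qquad k(x,y)=-\tfrac32(x-y),\qquad q=0,\qquad\phi(x)=x_+,$$
with $\lambda=\Sigma=1$ and $T=10$. Then $\gamma=\frac12$ and $L=2^{-10}$.

Under $\mathbb P$ we have $x_T=2^{10}(x_0+Y)$, where $Y$ is a centered Gaussian with variance below $\frac13$. Hence $\mathcal F(0)\le\log2$. With $\Phi$ the standard normal distribution function, splitting at $x_T=8$ gives
$$e^{-\mathcal F(1)}\le\Phi\big(-\tfrac{127}{128}\sqrt3\big)+e^{-8}<0.045<e^{-3}.$$
So $\mathcal F(1)>3$.

Let $\mathbf x_0=\mathbf x_0^*=0$ and $\alpha=1$. The exact MPPI input satisfies $|u|\le e^{\mathcal F(0)}\mathbb E_{\mathbb P}|v_0|\le2$. A disturbance of size at most $D=3$ therefore produces $\mathbf x_1=1$. Bound (1) asserts that
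$$\mathcal F_{MC}(1)\le1+2E_M^V+5\cdot2^{-10}.$$
This is false for exact evaluation. It is also false whenever the estimates are within $E_M^V=\frac14$ of the true values. ∎

In this example the tracking error never exceeds $1$, while $\mathcal F(1)-\mathcal F(0)>2.3$. The comparison inequality in the proof of [2, Lemma 1], with tube radius $2$, would bound this gap by $2$. It therefore fails as well.

**Optimality of the New Bound:** The function $G$ depends only on $T,\gamma,\kappa,L_q,L_\phi,b,c$. We show that it cannot be lowered if it is to hold at all temperatures.

**Theorem 4.** *Fix $T\ge1$, $\gamma\in(0,1)$, $b\in\mathbb R$, $c\ge0$, and positive $\kappa,L_q,L_\phi,d,\varepsilon$. In each part below there is a Lipschitz system on $\mathbb R^3$ with scalar input, and a pair of states at distance $d$, with the stated property. With $\Sigma=\lambda$, the system satisfies (A1), (A2) and (6) for every $\lambda>0$.*

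*(a) Given $a\ge b$: as $\lambda\to0$, we have $\mathcal F(x^*)\to a$ and*
$$\lim\big(\mathcal F(x)-\mathcal F(x^*)\big)>G(a,d)-\varepsilon.$$

*(b) Given $\alpha\ge b$, $\sigma>0$, and sample sizes $N(\lambda)$ with $\lambda\log N\to\nu\in[0,\infty)$: put $\delta=e^{-\sigma/\lambda}$. There is a mean $U$ such that, for independent samples from $\mathcal N(U,\lambda I)$ and all small $\lambda$,*
$$\Pr\Big(\hat{\mathcal F}^*\le\alpha\ \text{ and }\ \hat{\mathcal F}>\alpha+G\big(\alpha+\lambda\log(1/\delta),d\big)-\varepsilon\Big)>\delta.$$

*Proof.* Since $\Sigma=\lambda$, the input norm is the absolute value.

*The system.* Fix $\theta\in(0,1)$, put $\theta'=\sqrt{1-\theta^2}$, and let $B$ be large. For a state $x=(\xi,\tau,r)$, define
$$\chi(x)=\kappa\theta|\xi|+\max\{\sqrt{2c},\,\kappa\theta'|\tau|\},\qquad\ell(x)=\theta|\xi|+\theta'|r|,$$
$$f(x,v)=\big(\gamma\xi,\ \gamma\tau,\ B(\chi(x)-v)_+\big),\qquad k(x,y)=\chi(x)-\chi(y),$$
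$$q=L_q\ell,\qquad\phi=L_\phi\ell+b-cT.$$

The functions $\chi$ and $\ell$ are Lipschitz with constants $\kappa$ and $1$. The feedback makes the third coordinates agree after one step. Hence (A1) and (A2) hold.

If $B\theta'\min\{L_q,L_\phi\}\ge\sqrt{2c}$, then from any state and for any horizon $l$,
$$S_l\ge b-cT+\sum_{t<l}\sqrt{2c}\,\big(\sqrt{2c}-v_t\big).$$
A Gaussian integral gives $\mathcal F_l\ge b-cT+cl$, which is (6).

*Part (a).* Take $\omega$ and $z^\circ$ from (7) with $X=a-b$. Let
$$x^*=\big(0,\ \omega/(\kappa\theta'),\ 0\big),\qquad x=x^*+(d,0,0).$$
Then $\chi(x_t^*)=z_t^\circ$ and $k_t=\kappa\theta d\gamma^t$. The costs are
$$S(V,x^*)=b-cT+\sum_{t<T}B_t(z_t^\circ-v_t)_+,\qquad S(\Theta V,x)=S(V,x^*)+L\theta d,$$
where each $B_t$ equals $B\theta'L_q$ or $B\theta'L_\phi$.

Put $H^*(V)=S(V,x^*)+\frac12|V|^2$ and $H=H^*+\Xi$. Neither function depends on $\lambda$. If $B_t\ge z_t^\circ+k_t$ for all $t$, both are minimized at $V=z^\circ$, with
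$$H^*(z^\circ)=a,\qquad H(z^\circ)=a+G(a,\theta d).$$
By Laplace's method, these values are the limits of $\mathcal F(x^*)$ and $\mathcal F(x)$. Taking $\theta$ close to $1$ proves (a).

*Part (b).* Choose $0<\varepsilon'<\sigma'<\sigma$, and use the same construction with $a=\alpha+\sigma'-\varepsilon'$. Let
$$\Lambda=\sqrt{2(\sigma'+\nu)},\qquad U=z^\circ-(\Lambda,0,\dots,0).$$
The exponents of the two weights are
$$-\lambda\log W^*=H^*(V)-\tfrac12|V-U|^2,\qquad-\lambda\log W=H(V)-\tfrac12|V-U|^2.$$
At $z^\circ$ they equal $\alpha-\varepsilon'-\nu$ and $\alpha-\varepsilon'-\nu+G(a,\theta d)$.

Let $\mathcal B$ be the ball about $U$ of a fixed radius $\Lambda'\in(\sqrt{2\nu},\Lambda)$. On $\mathcal B$ we have $z_0^\circ-v_0\ge\Lambda-\Lambda'>0$. Enlarge $B$, independently of $\lambda$, so that on $\mathcal B$ each exponent exceeds its value at $z^\circ$ by at least $\nu+1$.

Let $\mathcal B'$ be the ball of radius $\lambda$ about $z^\circ$. It is disjoint from $\mathcal B$ for small $\lambda$. The Gaussian density gives
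$$\lambda\log\mathbb Q(\mathcal B')\to-(\sigma'+\nu),\qquad\lambda\log\mathbb Q(\mathcal B^c)\to-\tfrac12\Lambda'^2<-\nu.$$
Hence the event that one sample lies in $\mathcal B'$ and all others lie in $\mathcal B$ has probability
$$N\,\mathbb Q(\mathcal B')\,\mathbb Q(\mathcal B)^{N-1}=e^{-(\sigma'+o(1))/\lambda}>\delta.$$

On this event the sample in $\mathcal B'$ dominates both sums of weights. Uniformly on the event,
$$\hat{\mathcal F}^*=\alpha-\varepsilon'+o(1),\qquad\hat{\mathcal F}=\alpha-\varepsilon'+G(a,\theta d)+o(1).$$
Take $\varepsilon'$ small, $\sigma'$ close to $\sigma$, and $\theta$ close to $1$. Continuity of $G$ proves (b). ∎

Since $G\to\infty$ as $\kappa\to\infty$, part (a) shows that no comparison in terms of $T,\gamma,L_q,L_\phi,d$ and the nominal free energy alone can hold at all temperatures. Part (b) shows that the shift $\lambda\log(1/\delta)$ is needed, with coefficient one, both for a fixed number of samples and for exponentially many.

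## VI. Conclusions

Under Lipschitz costs bounded below and exponential tracking with bounded gain, the free energy growth of RMPPI can be bounded with no assumption on the accuracy of its Monte Carlo estimates. The bound must include the cost of the feedback, and we have determined the worst-case value of that cost in the low-temperature limit. A local step-size condition makes the coefficients uniform in the horizon.

As in [1], the guarantee is expressed through the distance between the real and nominal states. We do not prove that the selection rule keeps this distance bounded, and we do not claim optimality at a fixed positive temperature.
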